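\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\K}{\mathsf{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\title{The Distribution of Causal Effects\\ in Repeated Regression Kink Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without rank invariance, the quantile regression kink design (QRKD) recovers only averages of individual marginal effects. We show how to recover their distribution when each individual is observed in two spells. The running variable is endogenous, and an individual's type may have any dimension. The spells are i.i.d.\ given the type, which also determines the marginal effect. Kinks in the joint distribution of the two outcomes yield an approximation to the distribution of effects, together with an observable bound on its error. The bound requires no completeness condition, and it can be driven to zero if and only if a weak completeness condition holds. This gives confidence sets that are valid in finite samples whether or not the condition holds, and that shrink to the true distribution when it does. With $T$ spells, the first $T$ moments of the effect among individuals who stay at the kink are always identified. Under smoothness of order $s$, their exact minimax rate is $n^{-(s-1)/(2s+1)}(\log n)^{(T-1)(s+2)/(2s+1)}$, which is only logarithmically slower than the rate for the mean effect.
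\end{abstract}

\section{Introduction}

Kinks in benefit and subsidy schedules have become a standard source of causal evidence; see Nielsen, S\o rensen and Taber (2010), Landais (2015), and Card, Lee, Pei and Weber (2015). Place the kink of the policy function $b$ at $x=0$, and for a function $m$ of the running variable write
\begin{equation}\label{eq:K}
\K m=\frac{m'(0^+)-m'(0^-)}{b'(0^+)-b'(0^-)} .
\end{equation}
The regression kink design (RKD) estimates $\K E[Y\mid X=\cdot\,]$, and its quantile version estimates $QRKD(\tau)=\K Q_{Y|X}(\tau\mid\cdot\,)$. Let $Y=g(b(X),X,\varepsilon)$ with multidimensional $\varepsilon$, and let $\beta=g_1(b(0),0,\varepsilon)$ be the marginal effect of the treatment. Chiang and Sasaki (2019) prove that $QRKD(\tau)$ is a weighted average of $\beta$ over a level set of $g$. By the coarea formula, their result can be written as
\begin{equation}\label{eq:CS}
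QRKD(\tau)=E[\beta\mid Y=Q_{Y|X}(\tau\mid 0),\,X=0].
\end{equation}

Researchers turn to quantiles in order to learn how effects differ across individuals. The object that answers this question is
\[
F(v)=P(\beta\le v\mid X=0).
\]
It tells us, for example, whether a rise in unemployment benefits lengthens every spell a little or a few spells a lot. Equation \eqref{eq:CS} does not deliver $F$. We show that, with one observation per individual, essentially every mean-preserving spread of the QRKD is consistent with the data.

This paper shows that a second observation changes the situation. Administrative records often contain one, since repeated use of unemployment insurance is common (Meyer and Rosenbaum, 1996). Our starting point is a reading of \eqref{eq:CS}: among individuals who share the effect $\beta$, taking a quantile kink multiplies the outcome distribution by $\beta$. With two spells we can take the kink in neither spell, in one, or in both. We then see the joint distribution of the two outcomes weighted by $1$, $\beta$ and $\beta^2$, and hence by $(\beta-v)^2$ for every $v$. Hardy's inequality converts this information into functions $F_\gamma$ and numbers $\cC(\gamma)$, all observable, such that
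\begin{equation}\label{eq:intro}
\int\big(F(v)-F_\gamma(v)\big)^2dv\le \cC(\gamma).
\end{equation}
Theorem \ref{thm:id} proves \eqref{eq:intro} and shows that $\inf_\gamma\cC(\gamma)=0$ exactly when a weak completeness condition holds. In that case $F$ is point identified, for the same population as in \eqref{eq:CS} and without rank invariance. The researcher does not have to assume the condition, because the distribution of the data reveals whether it holds.

For estimation, the apparent obstacle is that few individuals are close to the kink twice. Theorem \ref{thm:rate} shows that this costs only a logarithm, and determines its exact power. With two derivatives, for instance, the mean effect has rate $n^{-1/5}$ and the variance of effects has minimax rate $n^{-1/5}(\log n)^{4/5}$. Theorem \ref{thm:cs} turns \eqref{eq:intro} into a closed-form estimator of $F$ with a finite-sample confidence set.

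Literature:
Formula \eqref{eq:CS} is the kink analogue of Hoderlein and Mammen (2007). Later work on kink designs treats binary treatments (Chen, Chiang and Sasaki, 2020), smooth functionals of the outcome distribution (Wang and Zhang, 2025), and Wasserstein derivatives (Schindl and Wasserman, 2026). The parameters in these papers describe changes in the distribution of outcomes. The distinction between such parameters and the distribution of individual effects is emphasized by Heckman, Smith and Clements (1997). In panels, distributions of effects are identified for linear random coefficient models (Arellano and Bonhomme, 2012; Botosaru and Powell, 2026) and for scalar monotone heterogeneity with additive shocks (Evdokimov, 2010). Chernozhukov, Fern\'andez-Val, Hoderlein, Holzmann and Newey (2015) identify average and quantile effects for stayers in general nonseparable panels. Deaner (2023) and Shin (2026) study distributions of effects through the approach of Hu and Schennach (2008), which works with three measurements and assumes completeness. Mazaheri, Squires and Uhler (2024) use two proxies to recover moments of effects in finite mixtures. Our argument uses none of these results.

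Several of our tools have precedents. That $T$ replicates reveal $T$ moments of a mixing distribution is classical (Lord, 1965). The closest precedent for Theorem \ref{thm:id} is Vandermeulen and Scott (2019), who show that four replicates distinguish a finite mixture with linearly independent components from every other finite mixture. The use of squared residuals to certify a spectral approximation is related to Kato (1949) and to the flat extensions of Curto and Fialkow (1996). Canay, Santos and Shaikh (2013) show that tests cannot confirm completeness in instrumental variable models. Like Freyberger (2017), we avoid that difficulty by bounding the size of the identified set. Our weights are built on the sparse grids of Smolyak (1963), and Cai and Yuan (2010) find a similar gain from tensor product smoothness in covariance estimation.

\section{Identification of the Distribution of Causal Effects}\label{sec:id}

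Section \ref{sec:ill} explains the idea informally for finitely many types. Section \ref{sec:gen} states and proves the general result, and Section \ref{sec:lim} examines the role of its conditions.

\subsection{Illustration: Identification with Finitely Many Types}\label{sec:ill}

An individual has a persistent type $A$ and is observed in spells $t=1,\dots,T$. Spell $t$ has a running variable $X_t$ and a transitory shock $U_t$. The researcher sees $X_t$ and $Z_t=(Y_t,W_t)$, where
\[
Y_t=g(b(X_t),X_t,A,U_t),\qquad W_t=w(A,U_t).
\]
The vector $W_t$ of predetermined covariates may be empty. The unobservables $A$ and $U_t$ take values in arbitrary standard Borel spaces. We write $h(x,a,u)=g(b(x),x,a,u)$, and we drop $t$ when referring to a single spell.

\begin{assumption}\label{a:kink}
The known function $b$ is continuous on $[-1,1]$ and continuously differentiable on each of $[-1,0]$ and $[0,1]$, with $\Delta=b'(0^+)-b'(0^-)\ne0$.
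\end{assumption}

Let $\cF$ be the set of bounded measurable functions $\varphi(y,w)$ that are smooth in $y$, with each $y$-derivative bounded. Put $I\varphi(y,w)=\int_0^y\varphi(y',w)\,dy'$. With $f(x\mid a,u)$ denoting the conditional density of $X$, define
\[
m_\varphi(x,a)=\int\varphi\big(h(x,a,u),w(a,u)\big)f(x\mid a,u)\,dP_{U|A}(u\mid a),\qquad
\ell_\varphi(a)=m_\varphi(0,a).
\]
Thus $m_\varphi(\cdot,a)$ is the density-weighted regression of $\varphi(Z)$ on $X$ within type $a$, and $\ell_1(a)=f_{X|A}(0\mid a)$. If type $a$ has marginal effect $\beta(a)$, the within-type version of \eqref{eq:CS} is
\begin{equation}\label{eq:mult}
\K m_{I\varphi}(\cdot,a)=\beta(a)\,\ell_\varphi(a).
\end{equation}

Take a vector $p=(p_1,\dots,p_L)'$ of functions in $\cF$ with $p_1=1$, and let $e_1=(1,0,\dots,0)'$. If two spells are i.i.d.\ given $A$, the data reveal $E[m_\varphi(x_1,A)m_\psi(x_2,A)]$. Taking a level or a kink in each argument gives the matrices
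\begin{equation}\label{eq:B}
B_k=E\big[\beta(A)^k\,\ell_p(A)\ell_p(A)'\big],\qquad k=0,1,2 .
\end{equation}
Suppose there are $L$ types with linearly independent vectors $\ell_p(a)$. Then the $L$ effects are the roots of $\det(B_1-vB_0)=0$.

These roots can be computed whether or not there really are $L$ types, so by themselves they prove nothing. The matrix $B_2$ supplies the missing check. Define
\begin{equation}\label{eq:N}
N(v)=B_2-2vB_1+v^2B_0=E\big[(\beta-v)^2\ell_p\ell_p'\big].
\end{equation}
If $c'N(v)c=0$, then $c'\ell_p$ vanishes on all types whose effect differs from $v$. Suppose we find distinct $v_j$ and vectors $c_j$ with $\sum_jc_j=e_1$ and $c_j'N(v_j)c_j=0$. Then $c_j'\ell_p=\ell_1\one\{\beta=v_j\}$, and so
\[
P(\beta=v_j\mid X=0)=E[c_j'p(Z)\mid X=0].
\]
This conclusion uses no assumption on the number of types. For continuous types we need a version in which $c'N(v)c$ is merely small.

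\subsection{General Result: Identification with Arbitrary Types}\label{sec:gen}

\begin{assumption}\label{a:smooth}
For all $(a,u)$, the function $g(\cdot,\cdot,a,u)$ is continuously differentiable on $\R\times[-1,1]$, and $f(\cdot\mid a,u)$ is continuously differentiable on $[-1,1]$. For some $M<\infty$, we have $f,|f_x|,|h_x|\le M$ on $[-1,1]$, $E[h(0,A,U)^2\mid A]\le M^2$, and $f_X(0)\ge 1/M$.
\end{assumption}

\begin{assumption}\label{a:spell}
(i) Given $A$, the pairs $(X_t,U_t)$, $t=1,\dots,T$, are i.i.d.
(ii) $g_1(b(0),0,a,u)=\beta(a)$ does not depend on $u$.
\end{assumption}

Assumption \ref{a:smooth} is a bounded version of the usual RKD conditions. The running variable may affect the outcome directly and may depend on both $A$ and $U$. The assumption implies $|\beta|\le\bar\beta:=2M/|\Delta|$.

Assumption \ref{a:spell} is the substantive addition. Part (i) rules out state dependence and time effects. Part (ii) says that the effect is a trait of the individual. It holds when $g=\tilde g(b,x,A)+r(x,A,U)$, where $Y$ may be a known transformation such as log duration. The distribution of the shock may vary freely with the type, and no monotonicity is imposed.

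Write $\mathbf X=(X_1,\dots,X_T)$, and let $\K_t$ be the operator \eqref{eq:K} acting on $x_t$. For $0\le k\le T$ and $\varphi_1,\dots,\varphi_T\in\cF$, define the \emph{cross-kink}
\[
S_k(\varphi_1,\dots,\varphi_T)=\K_1\cdots\K_k\Big\{E\Big[\prod_{t\le k}I\varphi_t(Z_t)\prod_{t>k}\varphi_t(Z_t)\,\Big|\,\mathbf X=\mathbf x\Big]f_{\mathbf X}(\mathbf x)\Big\}\Big|_{x_{k+1}=\dots=x_T=0},
\]
using the continuous version of the function in braces.

\begin{lemma}\label{lem:cross}
Under Assumptions \ref{a:kink}--\ref{a:spell}, identity \eqref{eq:mult} holds, and
\[
S_k(\varphi_1,\dots,\varphi_T)=E\Big[\beta(A)^k\prod_{t=1}^T\ell_{\varphi_t}(A)\Big].
\]
\end{lemma}

\begin{proof}
We have $|I\varphi(h(x,a,u),w)|\le(|h(0,a,u)|+M)\sup|\varphi|$. By dominated convergence, $m_{I\varphi}(\cdot,a)$ is continuous, and on either side of zero its derivative is
\[
\int\big\{\varphi(h,w)\,h_x f+I\varphi(h,w)\,f_x\big\}\,dP_{U|A}(u\mid a).
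\]
The only factor that is discontinuous at zero is $h_x=g_1b'+g_2$, which jumps by $\Delta\beta(a)$. This proves \eqref{eq:mult}. By Assumption \ref{a:spell}(i), the function in braces in the definition of $S_k$ equals $E[\prod_{t\le k}m_{I\varphi_t}(x_t,A)\prod_{t>k}m_{\varphi_t}(x_t,A)]$. The factors and their one-sided derivatives are bounded uniformly in $A$, so each $\K_t$ passes under the expectation.
\end{proof}

In particular, with $T=2$ the matrices \eqref{eq:B} and \eqref{eq:N} are identified. Call $\gamma:\R\to\R^L$ a \emph{profile} if it is integrable and $\int\gamma(v)\,dv=e_1$. A profile is the continuous counterpart of the vectors $c_j$ in Section \ref{sec:ill}. Define the observable quantities
\[
F_\gamma(v)=\Big(\int_{-\infty}^v\gamma\Big)'E[p(Z)\mid X=0],\qquad
\cC(\gamma)=\frac{4}{f_X(0)^2}\int\gamma(v)'N(v)\gamma(v)\,dv,\qquad
\Gamma=\inf_{L,\,p,\,\gamma}\cC(\gamma).
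\]

To describe when $\Gamma$ vanishes, let $E^*$ be the expectation given $X_1=X_2=0$. It weights $A$ by $\ell_1^2$, and $E^*[\varphi(Z_1)\mid A]=\ell_\varphi/\ell_1$. We say that $Z$ is \emph{complete for the effect} if, for all $\eta$ with $E^*[\eta(A)^2]<\infty$,
\begin{equation}\label{eq:C}
E^*[\eta(A)\mid Z_1]=0\quad\Longrightarrow\quad E^*[\eta(A)\mid\beta]=0.\tag{C}
\end{equation}
Let $\|\cdot\|$ and $\|\cdot\|_A$ be the norms of $L^2(\R)$ and $L^2(P_A)$. Let $\cL$ be the closure of $\{\ell_\varphi:\varphi\in\cF\}$ in $L^2(P_A)$, and put $G_v=\ell_1\one\{\beta\le v\}$. We measure the failure of \eqref{eq:C} by the latent quantity
\[
D=f_X(0)^{-2}\int\operatorname{dist}(G_v,\cL)^2\,dv .
\]

\begin{theorem}\label{thm:id}
Suppose that Assumptions \ref{a:kink}--\ref{a:spell} hold with $T=2$.
\begin{enumerate}
\item[(i)] For every $p$ and every profile $\gamma$, $\ \|F-F_\gamma\|^2\le\cC(\gamma)$.
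\item[(ii)] $D\le\Gamma\le C D^{1/3}$, where $C$ depends only on $M$ and $\Delta$.
\item[(iii)] $\Gamma=0$ if and only if \eqref{eq:C} holds. In that case $F$ is identified among all models that satisfy Assumptions \ref{a:kink}--\ref{a:spell}: it is the limit of $F_\gamma$ along any sequence with $\cC(\gamma)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Hardy's inequality (Hardy, Littlewood and P\'olya, 1952, Theorem 328) states that $\int_0^\infty(\int_r^\infty\rho)^2dr\le4\int_0^\infty r^2\rho(r)^2dr$. Apply it on both sides of a point $v_0$. For every integrable $\rho$ on $\R$ we get
\begin{equation}\label{eq:hardy}
\int\Big(\one\{v_0\le v\}\int_\R\rho-\int_{-\infty}^v\rho\Big)^2dv\le4\int(v-v_0)^2\rho(v)^2\,dv .
\end{equation}
Fix a type $a$, and take $v_0=\beta(a)$ and $\rho(v)=\gamma(v)'\ell_p(a)$. Then $\int\rho=\ell_1(a)$. Put $H_v=(\int_{-\infty}^v\gamma)'\ell_p$, which belongs to $\cL$. Averaging \eqref{eq:hardy} over $a$ and using \eqref{eq:N} gives
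\begin{equation}\label{eq:key}
\int\|G_v-H_v\|_A^2\,dv\le4\int\gamma'N\gamma\,dv=f_X(0)^2\,\cC(\gamma).
\end{equation}
Now $E[G_v]=f_X(0)F(v)$ and $E[H_v]=f_X(0)F_\gamma(v)$. Jensen's inequality yields (i).

(ii) Since $H_v\in\cL$, inequality \eqref{eq:key} gives $D\le\Gamma$. For the upper bound, fix $\delta>0$ and consider a grid $v_j=v_0+j\delta$, $j\in\mathbb Z$. By averaging over $v_0\in[0,\delta]$, we can choose it so that
\[
\sum_j\operatorname{dist}(G_{v_j},\cL)^2\le f_X(0)^2D/\delta .
\]
Set $\varphi_j=0$ if $v_j<-\bar\beta$ and $\varphi_j=1$ if $v_j\ge\bar\beta$. In these cases the error $\epsilon_j=\ell_{\varphi_j}-G_{v_j}$ is zero. For the finitely many remaining $j$, choose $\varphi_j\in\cF$ with $\|\epsilon_j\|_A$ arbitrarily close to $\operatorname{dist}(G_{v_j},\cL)$.

Choose $p$ so that $\varphi_j=c_j'p$ for all $j$, with $c_j=0$ in the first case and $c_j=e_1$ in the second. Let $\gamma=(c_{j+1}-c_j)/\delta$ on $(v_j,v_{j+1}]$. This is a bounded profile supported in $[-\bar\beta-\delta,\bar\beta+\delta]$. For $v\in(v_j,v_{j+1}]$,
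\[
\delta\,\gamma(v)'\ell_p=\ell_1\one\{v_j<\beta\le v_{j+1}\}+\epsilon_{j+1}-\epsilon_j .
\]
We have $|\beta-v|\le\delta$ where the indicator is nonzero, and $|\beta-v|\le2\bar\beta+\delta$ for all $v$ in the support of $\gamma$. Summing over the cells gives
\[
\int\gamma'N\gamma\,dv\le2M^2\delta+\frac{8(2\bar\beta+\delta)^2}{\delta}\sum_j\|\epsilon_j\|_A^2 .
\]
Hence $\Gamma\le8M^4\delta+32(2\bar\beta+\delta)^2D/\delta^2$. If $D=0$, let $\delta\downarrow0$. Otherwise take $\delta=D^{1/3}$ and use $D\le2\bar\beta M^4$.

(iii) Let $\mathcal H$ be the subspace of functions in $L^2(P_A)$ that vanish where $\ell_1=0$. It contains $\cL$ and every $G_v$, and its elements are the products $\eta\ell_1$ with $E^*[\eta^2]<\infty$. Up to a common positive factor,
\[
E[\eta\ell_1\ell_\varphi]\ \text{ equals }\ E^*[\eta(A)\varphi(Z_1)],\qquad
E[\eta\ell_1G_v]\ \text{ equals }\ E^*[\eta(A)\one\{\beta\le v\}].
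\]
The class $\cF$ contains all sines and cosines, so it determines finite signed measures. Condition \eqref{eq:C} therefore says that every element of $\mathcal H$ orthogonal to $\cL$ is orthogonal to every $G_v$. That is, $G_v\in\cL$ for all $v$. Since $v\mapsto G_v$ is right-continuous in $L^2(P_A)$, this is equivalent to $D=0$, and by (ii) to $\Gamma=0$.

Finally, two observationally equivalent models have the same $F_\gamma$ and $\cC(\gamma)$. If $\Gamma=0$, part (i) shows that their distribution functions $F$ agree almost everywhere, and hence everywhere.
\end{proof}

Condition \eqref{eq:C} is weaker than $L^2$-completeness of $Z$ for $A$. It suffices that $\beta$ and the law of $Z$ at the kink depend on $A$ through an index for which $Z$ is complete. Finite mixtures with linearly independent components and full-rank exponential families are examples. Another is the model $Z=\alpha(A)+U$ at the kink, where $U$ is independent of $(A,X)$ with a nonvanishing characteristic function and $\beta$ is any bounded function of $\alpha(A)$. The researcher need not know which case applies. When \eqref{eq:C} nearly holds, in the sense that $D$ is small, parts (i) and (ii) show that $F$ is nearly identified.

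Longer panels make \eqref{eq:C} easier to satisfy. With $2r$ spells, form two blocks of $r$ spells and treat the last $r-1$ spells of each block as covariates for the first. Assumptions \ref{a:kink}--\ref{a:spell} hold for the blocks, so Theorem \ref{thm:id} applies. The additional spells need not be near the kink.

Low-order moments require no completeness at all. Setting every $\varphi_t=1$ in Lemma \ref{lem:cross} gives the following result.

\begin{corollary}\label{cor:mom}
Under Assumptions \ref{a:kink}--\ref{a:spell}, the moments $\theta_k=E[\beta^k\mid X_1=\dots=X_T=0]$ are identified for $k\le T$ by $\theta_k=S_k(1,\dots,1)/S_0(1,\dots,1)$.
\end{corollary}

\subsection{The Role of the Conditions}\label{sec:lim}

The three propositions below are proved in the appendix. The first shows that a second spell is needed. It is an infinitesimal version of the fact that the comonotone coupling minimizes the dispersion of a difference (Cambanis, Simons and Stout, 1976).

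\begin{proposition}\label{prop:one}
Let Assumptions \ref{a:kink}--\ref{a:spell} hold with $T=1$, no covariates and $M$ unspecified. Suppose $Q=Q_{Y|X}$ is continuously differentiable on $(0,1)\times[-1,0]$ and on $(0,1)\times[0,1]$, with $Q_x$ bounded and $Q_\tau>0$. Then the closure of the identified set for $F$ in the $1$-Wasserstein distance consists of all mean-preserving spreads of the law of $QRKD(\tau)$, $\tau\sim Uniform(0,1)$.
\end{proposition}

The second shows that Corollary \ref{cor:mom} cannot be extended, so that \eqref{eq:C} cannot simply be dropped from Theorem \ref{thm:id}(iii).

\begin{proposition}\label{prop:next}
For every $T$, there are two models satisfying Assumptions \ref{a:kink}--\ref{a:spell} that have the same distribution of $(X_t,Z_t)_{t\le T}$ but differ in $F$ and in $\theta_{T+1}$.
\end{proposition}

We do not claim that \eqref{eq:C} is necessary for identification at every distribution of the data, nor that the bound in Theorem \ref{thm:id}(i) is sharp when $\Gamma>0$. A restriction on the shocks can also replace \eqref{eq:C}. The next result combines the kink with the deconvolution step of Evdokimov (2010) and the analytic continuation argument of Beran and Millar (1994). It covers polynomial random coefficient models with any number of bounded coefficients.

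\begin{proposition}\label{prop:add}
Consider the models satisfying Assumptions \ref{a:kink}--\ref{a:spell} with $T=2$ in which $g=\tilde g(b,x,A)+U$, where $U$ is independent of $(A,X)$ and has a nonvanishing characteristic function. Within this class, the distribution of $\beta$ given $X_1=X_2=0$ is identified.
\end{proposition}

Lastly, Assumption \ref{a:spell} is refutable, since it implies $S_1(\varphi,\psi)=S_1(\psi,\varphi)$. If its part (ii) is dropped and $\beta(a)$ is redefined as $E[g_1\mid A=a,X=0]$, the proof of \eqref{eq:mult} still works for $\varphi=1$. Corollary \ref{cor:mom} is then unchanged. With four spells, $S_k(1,1,\varphi,\psi)=E[\beta^k(\ell_1\ell_\varphi)(\ell_1\ell_\psi)]$ for $k\le2$. The proof of Theorem \ref{thm:id} thus applies with $\ell_1\ell_\varphi$ in place of $\ell_\varphi$. The target becomes the law of $\beta$ given $X_1=X_2=0$, and $E^*$ conditions on all four running variables.

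\section{Estimation and Inference}

\subsection{The Estimator and Its Minimax Rate}

\begin{assumption}\label{a:est}
We observe $n\ge3$ i.i.d.\ individuals. For an integer $s\ge2$, the functions $h(\cdot,a,u)$ and $f(\cdot\mid a,u)$ are $s$ times continuously differentiable on each of $[-1,0]$ and $[0,1]$, with derivatives of orders $1,\dots,s$ bounded by $M$.
\end{assumption}

Fix $b$, $s$, $T$ and $M\ge2$, and let $\cP$ be the class of models satisfying Assumptions \ref{a:kink}--\ref{a:est}. For a product kernel with a common bandwidth, the usual balance of bias and variance gives the rate $n^{-(s-1)/(2s-2+3T)}$ for $S_T$. We do better by pairing a small bandwidth in one spell with large bandwidths in the others.

Choose bounded functions $\omega_0$ and $\omega_1$ that vanish outside $\{1/2<|x|\le1\}$ and satisfy
\[
\int_0^1x^i\omega_d(x)\,dx=\one\{i=d\},\qquad
\int_{-1}^0x^i\omega_d(x)\,dx=-\one\{i=d=1\},\qquad i=0,\dots,s-1 .
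\]
Piecewise polynomials will do. For $j\ge0$, put $\omega_{0,j}(x)=2^j\omega_0(2^jx)$ and $\omega_{1,j}(x)=4^j\omega_1(2^jx)/\Delta$. These estimate a level and a kink with bandwidth $2^{-j}$. Let $\kappa_{d,j}=\omega_{d,j}-\omega_{d,j-1}$, with $\omega_{d,-1}=0$, and define
\[
\Omega_k(\mathbf x)=\sum_{j_1+\dots+j_T\le J}\ \prod_{t\le k}\kappa_{1,j_t}(x_t)\prod_{t>k}\kappa_{0,j_t}(x_t),\qquad
J=\Big\lceil\frac{\log_2\big(n(\log n)^{T-1}\big)}{2s+1}\Big\rceil .
\]
The cross-kink estimator is
\[
\widehat S_k(\varphi_1,\dots,\varphi_T)=\frac1n\sum_{i=1}^n\Omega_k(\mathbf X_i)\prod_{t\le k}I\varphi_t(Z_{it})\prod_{t>k}\varphi_t(Z_{it}).
\]
Let $\widehat\theta_k$ be $\widehat S_k(1,\dots,1)/\max\{\widehat S_0(1,\dots,1),M^{-T}\}$, truncated to $[-\bar\beta^k,\bar\beta^k]$. Write $\|\varphi\|_s=\max_{0\le i\le s}\sup|\partial_y^i\varphi|$ and
\[
r_{n,T}=n^{-\frac{s-1}{2s+1}}\,(\log n)^{\frac{(T-1)(s+2)}{2s+1}} .
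\]

\begin{theorem}\label{thm:rate}
There are positive constants $c$, $C$ and $C_0$, depending only on $s$, $T$, $M$, $\Delta$ and the kernels, such that the following statements hold.
\begin{enumerate}
\item[(i)] If $\|\varphi_t\|_s\le1$ for all $t$, then $\sup_{\cP}E(\widehat S_k-S_k)^2\le C_0^2\,r_{n,T}^2$ for $k\le T$.
\item[(ii)] $\sup_{\cP}E(\widehat\theta_k-\theta_k)^2\le C\,r_{n,T}^2$ for $k\le T$.
\item[(iii)] Every estimator $\widetilde\theta$ satisfies $\sup_{\cP}E(\widetilde\theta-\theta_T)^2\ge c\,r_{n,T}^2$.
\end{enumerate}
For $T=2$, the bounds in (ii) and (iii) also hold for the variance $\sigma^2=\theta_2-\theta_1^2$, with $\widehat\sigma^2=\widehat\theta_2-\widehat\theta_1^2$.
\end{theorem}

The proof is in Appendix \ref{app:rate}. The case $T=1$ is the familiar RKD rate. No smoothness beyond that of a single spell is assumed for larger $T$. The gain arises because, within a type, the biases from different spells multiply.

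\subsection{Testing for Heterogeneous Treatment Effects}

A test of constancy of the QRKD has no power against heterogeneity that averages out within each quantile, as in the models of Appendix \ref{app:aux}. The variance $\sigma^2$ has no such gap. The weights $\ell_1$ and $\ell_1^2$ have the same null sets, so $\sigma^2=0$ if and only if $F$ is degenerate. Theorem \ref{thm:rate} and Chebyshev's inequality give the following result.

\begin{corollary}
Let $T=2$, and reject homogeneity when $\widehat\sigma^2>r_{n,2}\sqrt{C/\alpha}$. On $\cP$, this test has size at most $\alpha$. Its power is at least $1-\alpha$ when $\sigma^2\ge2r_{n,2}\sqrt{C/\alpha}$, and it is consistent against every model with nondegenerate $F$.
\end{corollary}

\subsection{Confidence Sets for the Distribution}

Let $T=2$. Fix a sequence $p_1=1,p_2,\dots$ in $\cF$ with $\|p_l\|_s\le1$ whose span is dense in $L^2$ of every probability distribution for $Z$. Rescaled sines and cosines with rational frequencies qualify. Let $p$ collect the first $L$ terms.

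Estimate the entries of $B_k$ by $\widehat S_k(p_l,p_{l'})$ and symmetrize, to obtain $\widehat B_k$. Estimate the vector $\mu=E[\ell_p(A)]$ by $\widehat\mu_l=\widehat S_0(p_l)$, using the first spell only. Note that $\mu_1=f_X(0)$. Let $C_0$ be a constant for which Theorem \ref{thm:rate}(i) holds with both $T=1$ and $T=2$. It can be computed once $s$ and $M$ are specified. Define
\[
\lambda=\frac{2C_0Lr_{n,2}}{\sqrt\alpha},\qquad
\widehat N(v)=\widehat B_2-2v\widehat B_1+v^2\widehat B_0+3\lambda(1+v^2)\,\mathrm{Id},\qquad
\widehat\Sigma=\Big(\int\widehat N(v)^{-1}dv\Big)^{-1}.
\]
With $\widehat\gamma(v)=\widehat N(v)^{-1}\widehat\Sigma e_1$, the estimator and its radius are
\[
\widehat F(v)=\Big(\int_{-\infty}^v\widehat\gamma\Big)'\frac{\widehat\mu}{\widehat\mu_1},\qquad
\widehat R=\frac{2+4\sqrt{L\lambda}}{\widehat\mu_1-\lambda}\,\big(e_1'\widehat\Sigma e_1\big)^{1/2}.
\]
If $\widehat\mu_1\le\lambda$, or if $\widehat N(v)\succeq\lambda(1+v^2)\mathrm{Id}$ fails for some $v$, set $\widehat R=\infty$ and define $\widehat F$ arbitrarily. The confidence set consists of all distribution functions within $L^2$ distance $\widehat R$ of $\widehat F$.

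\begin{theorem}\label{thm:cs}
Let $T=2$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] For every model in $\cP$ and all $n$ and $L$, there is an event of probability at least $1-\alpha$ on which $\|\widehat F-F\|\le\widehat R$. If $L\lambda\le1/(4M)$, then on the same event
\begin{equation}\label{eq:oracle}
\widehat R^2\le\inf_\gamma\Big\{36\,\cC(\gamma)+720M^2\lambda\int(1+v^2)|\gamma(v)|^2dv\Big\},
\end{equation}
where the infimum is over all profiles for $p$.
\item[(ii)] If \eqref{eq:C} holds, $L\to\infty$ and $L\lambda\to0$, then the right side of \eqref{eq:oracle} tends to zero. Here $\alpha$ may be fixed or may tend to zero.
\item[(iii)] Suppose there are finitely many types, and their measures $\varphi\mapsto\ell_\varphi(a)$ are linearly independent. For fixed $\alpha$ and fixed, sufficiently large $L$, the right side of \eqref{eq:oracle} is $O(r_{n,2}^{1/2})$.
\item[(iv)] There is a one-type model in $\cP$ at which every confidence set of level $1-\alpha$ over $\cP$ has squared diameter at least $c_\alpha n^{-(s-1)/(4s+2)}$ with probability at least $1-3\alpha$, where $c_\alpha>0$.
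\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:cs}. Coverage requires no completeness, and consistency requires no bound on the degree of ill-posedness and no smoothness of $F$. The rate in (iii) is slow, but (iv) shows that no uniformly valid procedure can improve on it for all finite-type models by more than a logarithm. We leave open the optimal rates for particular classes of continuous types.

\section{Summary}

With one observation per individual, a kink design bounds the heterogeneity of causal effects only from below, and the QRKD attains that bound. With two conditionally i.i.d.\ spells and a persistent effect, the variance of effects among stayers is always identified. The whole distribution at the kink is identified up to an observable error bound, which vanishes exactly when the observables are complete for the effect. The required cross-kinks can be estimated at the usual RKD rate up to a logarithmic factor that we determine exactly. The resulting confidence sets remain valid when point identification fails.

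\appendix
\section{Mathematical Appendix}

Constants $c$ and $C$ may change from line to line and never depend on $n$. Fix a function $\chi$ that vanishes outside $[0,1]$, is smooth on $[0,\infty)$, and equals $x$ on $[0,1/2]$.

To specify a model, it is enough to give continuous paths $h(\cdot,a,u)$ that are continuously differentiable on each side of zero and have $\K h(\cdot,a,u)=\beta(a)$. Indeed, the function
\begin{equation}\label{eq:device}
g(b,x,a,u)=h(x,a,u)+\beta(a)\,(b-b(x))
\end{equation}
is then continuously differentiable, has $g_1=\beta(a)$, and generates the given paths.

\subsection{An Auxiliary Family of Models}\label{app:aux}

Let $\Lambda$ be the logistic distribution function and put $q=2\Lambda-1$. Let $P_0$ be the law under which all $X_t$ are uniform on $[-1,1]$, all $Y_t$ are logistic, and these variables are independent. Covariates are constant.

\begin{lemma}\label{lem:aux}
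There is $c_0\in(0,1/2]$ with the following property. Let $A$ have any distribution. Let $\zeta(x,a)$ vanish for $x\le0$ and be smooth in $x\in[0,1]$, with $x$-derivatives of orders $0,\dots,s$ bounded by $c_0$. Then there is a model in $\cP$ in which $\mathbf X$ is independent of $A$, $\beta(a)=\zeta_x(0^+,a)/\Delta$, and the data have $P_0$-density
\begin{equation}\label{eq:dens}
E\Big[\prod_{t=1}^T\big\{1+\zeta(x_t,A)\,q(y_t)\big\}\Big].
\end{equation}
\end{lemma}

\begin{proof}
For $|z|\le1/2$, the function $\Lambda-z\Lambda'$ is a distribution function with density $\Lambda'(1+zq)$. Its quantile function $\Psi(z,u)$ satisfies $\Psi_z=1/(1+zq(\Psi))$. Since $|q|\le1$ and all derivatives of $q$ are bounded, every $z$-derivative of $\Psi$ is bounded uniformly in $u$. Also $\Psi_z(0,u)=1$.

Let $U$ be uniform on $(0,1)$ and $X$ uniform on $[-1,1]$, with $A$, $U$ and $X$ independent. Set $h(x,a,u)=\Psi(\zeta(x,a),u)$. Its kink is $\zeta_x(0^+,a)/\Delta$, and its $x$-derivatives of orders $1,\dots,s$ are $O(c_0)$. Moreover $f=1/2$ and $E[h(0,A,U)^2\mid A]=\pi^2/3\le M^2$. For small $c_0$, the model given by \eqref{eq:device} is therefore in $\cP$, and its density is \eqref{eq:dens}.
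\end{proof}

\subsection{Proof of Proposition \ref{prop:one}}

Since $f_X$ has no kink, Lemma \ref{lem:cross} gives
\[
E[\beta\varphi(Y)\mid X=0]=\K\int_0^1I\varphi(Q(\tau\mid\cdot\,))\,d\tau=\int_0^1\varphi(Q(\tau\mid0))\,QRKD(\tau)\,d\tau .
\]
This proves \eqref{eq:CS} in every model consistent with the data. By Jensen's inequality, $F$ is a mean-preserving spread of the law of $QRKD(\tau)$. The property is preserved under $1$-Wasserstein limits.

Conversely, Strassen's (1965) theorem states that any mean-preserving spread is obtained by adding noise with conditional mean zero. It is thus the law of $QRKD(\tau)+\epsilon(\tau,V)$, where $\tau$ and $V$ are independent uniforms, $\epsilon$ is integrable, and $E[\epsilon\mid\tau]=0$. Such an $\epsilon$ is an $L^1$ limit of functions $Q_\tau(\tau\mid0)\eta(\tau,V)/\Delta$, where $\eta$ is smooth, vanishes for $\tau$ near $0$ and $1$, and has $E[\eta\mid\tau]=0$. To see this, truncate in $\tau$, divide by $Q_\tau/\Delta$, smooth, and subtract the conditional mean. It remains to realize each such $\eta$.

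For small $|z|$, the map $\tau\mapsto\tau+z\eta(\tau,V)$ is an increasing diffeomorphism of $[0,1]$ that is the identity near the endpoints. Let $\Phi_z$ be the distribution function of $\tau+z\eta(\tau,V)$. It is the average over $V$ of the inverse maps. Hence it is jointly smooth in $z$ and its argument, $\Phi_0$ is the identity, and $\partial_z\Phi_z|_{z=0}=-E[\eta(\cdot,V)]=0$. The variable $\tau_z=\Phi_z(\tau+z\eta)$ is therefore uniform, equals $\tau$ near the endpoints, and has $\partial_z\tau_z|_{z=0}=\eta$.

Take $A=(\tau,V)$ independent of $X$, with no transitory shock. For small $\delta>0$, set $z(x)=\delta\chi(x/\delta)$ and $h(x,A)=Q(\tau_{z(x)}\mid x)$. These paths reproduce the law of $Y$ given $X$ exactly, have bounded derivatives, and satisfy $\K h=QRKD(\tau)+Q_\tau(\tau\mid0)\eta/\Delta$. Apply \eqref{eq:device}. \qed

\subsection{Proof of Proposition \ref{prop:next}}

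In Lemma \ref{lem:aux}, take $\zeta(x,a)=c\chi(x)\cos a$ for small $c>0$. Give $A$ either of the densities $\{1\pm\cos((T+1)a)\}/(2\pi)$ on $[0,2\pi)$. The product in \eqref{eq:dens} is a trigonometric polynomial in $A$ of degree at most $T$, so the two models have the same distribution of the data. However, $\beta=c\cos A/\Delta$, and the two values of $E[\cos^{T+1}A]$ differ by $2^{-T}$. \qed

\subsection{Proof of Proposition \ref{prop:add}}

Write $\tilde h(x,a)=\tilde g(b(x),x,a)$, and let $h_+$ and $h_-$ be its one-sided slopes at zero. Let $\phi_U$ be the characteristic function of $U$. The data identify
\[
\Xi(\omega,x_1,x_2)=|\phi_U(\omega)|^2\,E\Big[e^{i\omega\{\tilde h(x_1,A)-\tilde h(x_2,A)\}}f(x_1\mid A)f(x_2\mid A)\Big],
\]
which is the continuous version of $E[e^{i\omega(Y_1-Y_2)}\mid\mathbf X=\mathbf x]f_{\mathbf X}(\mathbf x)$. For $z_1,z_2>0$, dominated convergence gives
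\[
\lim_{\delta\downarrow0}\frac{\Xi(1/\delta,\delta z_1,-\delta z_2)}{\Xi(1/\delta,0,0)}=E^*\big[e^{i(z_1h_++z_2h_-)}\big].
\]
The slopes are bounded, so the right side is analytic in $(z_1,z_2)$ and is determined by its values on the positive quadrant. This identifies the joint law of $(h_+,h_-)$, and hence the law of $\beta=(h_+-h_-)/\Delta$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

The choice of $J$ gives $J\asymp\log n$ and $2^{J(2s+1)}\asymp nJ^{T-1}$. Therefore
\begin{equation}\label{eq:bal}
J^{T-1}2^{-J(s-1)}\asymp\big(J^{T-1}8^J/n\big)^{1/2}\asymp r_{n,T}.
\end{equation}
For $\mathbf j=(j_1,\dots,j_T)$ with nonnegative integer entries, write $|\mathbf j|=\sum_tj_t$. The number of $\mathbf j$ with $|\mathbf j|=i$ is $\binom{i+T-1}{T-1}\asymp(i+1)^{T-1}$.

\emph{Part (i).} Let $\psi_t=I\varphi_t$ and $d_t=1$ for $t\le k$. Let $\psi_t=\varphi_t$ and $d_t=0$ for $t>k$. Then $|\psi_t|\le1+|y|$, and the $y$-derivatives of $\psi_t$ of orders $1,\dots,s$ are bounded by one. By the chain rule and Assumptions \ref{a:smooth} and \ref{a:est}, the derivatives of $m_{\psi_t}(\cdot,a)$ of orders $0,\dots,s$ are bounded by $C$ on each side of zero, uniformly in $a$.

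Taylor's formula and the moment conditions on $\omega_d$ show that $\int\omega_{d_t,j}\,m_{\psi_t}(\cdot,a)$ is within $C2^{-j(s-1)}$ of the kink (if $d_t=1$) or the level (if $d_t=0$) of $m_{\psi_t}(\cdot,a)$. By \eqref{eq:mult}, the numbers $\xi_{t,j}(a)=\int\kappa_{d_t,j}\,m_{\psi_t}(\cdot,a)$ thus satisfy
\[
|\xi_{t,j}(a)|\le C2^{-j(s-1)},\qquad\sum_{j\ge0}\xi_{t,j}(a)=\beta(a)^{d_t}\ell_{\varphi_t}(a).
\]
Conditional independence gives $E\widehat S_k=E\sum_{|\mathbf j|\le J}\prod_t\xi_{t,j_t}(A)$. By Lemma \ref{lem:cross}, $S_k$ is the same expression with the sum taken over all $\mathbf j$. Hence
\[
|E\widehat S_k-S_k|\le C\sum_{i>J}(i+1)^{T-1}2^{-i(s-1)}\le CJ^{T-1}2^{-J(s-1)} .
\]

For the variance, Assumption \ref{a:smooth} gives $m_{\psi_t^2}\le C$, so $n\operatorname{Var}(\widehat S_k)\le C\int\Omega_k^2$. The functions $\omega_{d,j}$ have disjoint supports across $j$. At each point, at most $2^T$ terms of $\Omega_k$ are therefore nonzero. Since $\int\kappa_{d,j}^2\le C8^j$,
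\[
\int\Omega_k^2\le C\sum_{i\le J}(i+1)^{T-1}8^i\le CJ^{T-1}8^J .
\]
Part (i) follows from \eqref{eq:bal}.

\emph{Part (ii).} With all $\varphi_t=1$, Jensen's inequality gives $S_0=E[\ell_1^T]\ge M^{-T}$. Hence $|\widehat\theta_k-\theta_k|\le M^T(|\widehat S_k-S_k|+\bar\beta^k|\widehat S_0-S_0|)$. For $T=2$ we also have $|\widehat\sigma^2-\sigma^2|\le|\widehat\theta_2-\theta_2|+2\bar\beta|\widehat\theta_1-\theta_1|$.

\emph{Part (iii).} Let $A=(A_1,A_2)$ take values in $[0,2\pi)^2$, with one of the two densities $\{1\pm\cos(Ja_1+Ta_2)\}/(4\pi^2)$. Set
\[
\zeta(x,a)=c\sum_{j=0}^J2^{-js}\chi(2^jx)\cos(ja_1+a_2).
\]
The derivatives of order less than $s$ are bounded by $Cc$, by a geometric series. The derivative of order $s$ obeys the same bound, because the functions $\chi^{(s)}(2^jx)$ are nonzero on disjoint subsets of $(0,1]$. For a small $c$ that does not depend on $J$, Lemma \ref{lem:aux} gives two models in $\cP$, with laws $P_+$ and $P_-$.

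Consider a product of factors $\cos(j_ta_1+a_2)$. If there are fewer than $T$ factors, its frequencies in $a_2$ are smaller than $T$ in absolute value, so it has the same mean in both models. If there are $T$ factors, its only term with frequency $T$ in $a_2$ is $2^{1-T}\cos(|\mathbf j|a_1+Ta_2)$. Thus
\begin{equation}\label{eq:trig}
(E_+-E_-)\prod_{t=1}^T\cos(j_tA_1+A_2)=2^{1-T}\one\{|\mathbf j|=J\}.
\end{equation}
Since $\beta=(c/\Delta)\sum_j2^{-j(s-1)}\cos(jA_1+A_2)$, the two models share $\theta_1,\dots,\theta_{T-1}$. Their values of $\theta_T$ differ by
\[
2^{1-T}|c/\Delta|^T\binom{J+T-1}{T-1}2^{-J(s-1)}\asymp r_{n,T}.
\]
For $T=2$, their variances differ by the same amount.

By \eqref{eq:dens} and \eqref{eq:trig}, the difference of the two $P_0$-densities is
\[
2^{1-T}c^T2^{-Js}\prod_tq(y_t)\sum_{|\mathbf j|=J}\chi_{\mathbf j}(\mathbf x),\qquad\chi_{\mathbf j}(\mathbf x)=\prod_t\chi(2^{j_t}x_t).
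\]
For $|\mathbf j|=|\mathbf j'|=J$,
\[
\int|\chi_{\mathbf j}\chi_{\mathbf j'}|\le C\prod_t2^{-\max(j_t,j_t')}=C2^{-J}\prod_t2^{-|j_t-j'_t|/2}.
\]
The last product has a bounded sum over $\mathbf j'$, so $\int(\sum_{|\mathbf j|=J}\chi_{\mathbf j})^2\le CJ^{T-1}2^{-J}$. Both densities are at least $2^{-T}$. The chi-square divergence between $P_+$ and $P_-$ is therefore at most $CJ^{T-1}2^{-J(2s+1)}\le C/n$, and the divergence between the $n$-fold products is bounded.

When two laws have bounded chi-square divergence, every estimator has, under one of them, a root mean squared error of at least a constant times the distance between the parameter values (Tsybakov, 2009, Section 2.2 and Theorem 2.2). This proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:cs}}\label{app:cs}

\emph{Part (i).} Let $|\cdot|$ denote the Euclidean or Frobenius norm. We estimate at most $4L^2$ numbers, and symmetrization does not increase the error. By Theorem \ref{thm:rate}(i) and Markov's inequality, the event
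\[
|\widehat\mu-\mu|^2+\sum_{k=0}^2|\widehat B_k-B_k|^2\le\lambda^2
\]
has probability at least $1-\alpha$. We work on this event. The error in $\widehat B_2-2v\widehat B_1+v^2\widehat B_0$ has norm at most $\lambda(1+|v|)^2\le2\lambda(1+v^2)$. Hence
\begin{equation}\label{eq:sand}
N(v)+\lambda(1+v^2)\mathrm{Id}\preceq\widehat N(v)\preceq N(v)+5\lambda(1+v^2)\mathrm{Id}.
\end{equation}
In particular $\widehat N^{-1}$ is integrable, and $\widehat\gamma$ is a profile. Since $\widehat N\widehat\gamma$ is constant in $v$, every profile $\gamma$ has $\int(\gamma-\widehat\gamma)'\widehat N\widehat\gamma=0$. Consequently
\begin{equation}\label{eq:min}
\widehat V:=e_1'\widehat\Sigma e_1=\int\widehat\gamma'\widehat N\widehat\gamma\,dv=\min_\gamma\int\gamma'\widehat N\gamma\,dv .
\end{equation}

Coverage is trivial if $\widehat\mu_1\le\lambda$, so suppose $\widehat\mu_1>\lambda$. Theorem \ref{thm:id}(i) holds for all profiles at once, including $\widehat\gamma$. Together with \eqref{eq:sand}, it gives
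\[
\|F-F_{\widehat\gamma}\|\le2\widehat V^{1/2}/\mu_1\le2\widehat V^{1/2}/(\widehat\mu_1-\lambda).
\]
Next, $\widehat F(v)-F_{\widehat\gamma}(v)=\int_{-\infty}^v\widehat\gamma'\epsilon$, where $\epsilon=\widehat\mu/\widehat\mu_1-\mu/\mu_1$. The entries of $\mu/\mu_1$ are at most one in absolute value, so $|\epsilon|\le2\lambda\sqrt L/\widehat\mu_1$. Also $\int\widehat\gamma'\epsilon=\epsilon_1=0$. Inequality \eqref{eq:hardy} with $v_0=0$, followed by \eqref{eq:sand}, gives
\[
\|\widehat F-F_{\widehat\gamma}\|^2\le4|\epsilon|^2\int v^2|\widehat\gamma|^2dv\le4|\epsilon|^2\widehat V/\lambda\le16L\lambda\widehat V/\widehat\mu_1^2 .
\]
The triangle inequality yields $\|\widehat F-F\|\le\widehat R$.

If $L\lambda\le1/(4M)$, then $\widehat\mu_1-\lambda\ge\mu_1/2$ and $\widehat R^2\le144\widehat V/\mu_1^2$. Combining this with \eqref{eq:min}, the upper bound in \eqref{eq:sand} and $\mu_1\ge1/M$ proves \eqref{eq:oracle}.

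\emph{Part (ii).} By the Cauchy--Schwarz inequality, $\|\ell_\varphi\|_A^2\le Mf_X(0)E[\varphi(Z)^2\mid X=0]$. The span of the $\ell_{p_l}$ is therefore dense in $\cL$, and the functions $\varphi_j$ in the proof of Theorem \ref{thm:id}(ii) can be taken from the span of the $p_l$. Under \eqref{eq:C}, that proof gives a bounded, compactly supported profile that uses finitely many $p_l$ and has $\cC(\gamma)$ as small as we wish. For this fixed profile, padded with zeros as $L$ grows, the second term in \eqref{eq:oracle} tends to zero.

\emph{Part (iii).} For large $L$, the functions $\ell_{p_l}$, $l\le L$, span all functions of the type. Choose vectors $c_a$ with $c_a'\ell_p=\ell_1\one\{A=a\}$. Since $(\sum_ac_a-e_1)'\ell_p=0$, we may adjust one of them so that $\sum_ac_a=e_1$. The profile
\[
\gamma(v)=\frac1{2\delta}\sum_ac_a\one\{|v-\beta(a)|\le\delta\}
\]
has $\cC(\gamma)=O(\delta)$ and $\int(1+v^2)|\gamma|^2dv=O(1/\delta)$. Take $\delta=\lambda^{1/2}$.

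\emph{Part (iv).} The one-type model is $P_0$, given by $\zeta=0$ in Lemma \ref{lem:aux}. For the alternative, let $A=\pm1$ with equal probabilities and $\zeta(x,a)=ca2^{-js}\chi(2^jx)$. Its $P_0$-density is
\[
1+c^22^{-2js}\chi(2^jx_1)\chi(2^jx_2)q(y_1)q(y_2),
\]
so its chi-square divergence from $P_0$ is at most $C2^{-j(4s+2)}$. We can choose $2^j\asymp n^{1/(4s+2)}$ so that the $n$-fold products are within $\alpha$ in total variation. Under $P_0$, a valid confidence set then contains both distribution functions with probability at least $1-3\alpha$. One is a point mass at zero, and the other has equal atoms at $\pm c2^{-j(s-1)}/\Delta$. Their squared distance is $c2^{-j(s-1)}/(2|\Delta|)\asymp n^{-(s-1)/(4s+2)}$. \qed

\begin{thebibliography}{99}\small

\bibitem{ab} Arellano, M. and S. Bonhomme (2012) ``Identifying Distributional Characteristics in Random Coefficients Panel Data Models,'' \textit{Review of Economic Studies}, Vol. 79.

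\bibitem{bm} Beran, R. and P. W. Millar (1994) ``Minimum Distance Estimation in Random Coefficient Regression Models,'' \textit{Annals of Statistics}, Vol. 22.

\bibitem{bp} Botosaru, I. and J. L. Powell (2026) ``Correlated Random Coefficient Distributions in Linear Panel Models,'' arXiv:2605.21367.

\bibitem{cy} Cai, T. T. and M. Yuan (2010) ``Nonparametric Covariance Function Estimation for Functional and Longitudinal Data,'' Working Paper.

\bibitem{css76} Cambanis, S., G. Simons and W. Stout (1976) ``Inequalities for $Ek(X,Y)$ When the Marginals Are Fixed,'' \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, Vol. 36.

\bibitem{css} Canay, I. A., A. Santos and A. M. Shaikh (2013) ``On the Testability of Identification in Some Nonparametric Models with Endogeneity,'' \textit{Econometrica}, Vol. 81.

\bibitem{clpw} Card, D., D. S. Lee, Z. Pei and A. Weber (2015) ``Inference on Causal Effects in a Generalized Regression Kink Design,'' \textit{Econometrica}, Vol. 83.

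\bibitem{ccs} Chen, H., H. D. Chiang and Y. Sasaki (2020) ``Quantile Treatment Effects in Regression Kink Designs,'' \textit{Econometric Theory}, Vol. 36.

\bibitem{cfhhn} Chernozhukov, V., I. Fern\'andez-Val, S. Hoderlein, H. Holzmann and W. Newey (2015) ``Nonparametric Identification in Panels Using Quantiles,'' \textit{Journal of Econometrics}, Vol. 188.

\bibitem{cs} Chiang, H. D. and Y. Sasaki (2019) ``Causal Inference by Quantile Regression Kink Designs,'' \textit{Journal of Econometrics}, Vol. 210; arXiv:1605.09773.

\bibitem{cf} Curto, R. E. and L. A. Fialkow (1996) ``Solution of the Truncated Complex Moment Problem for Flat Data,'' \textit{Memoirs of the American Mathematical Society}, No. 568.

\bibitem{d} Deaner, B. (2023) ``Controlling for Latent Confounding with Triple Proxies,'' arXiv:2204.13815.

\bibitem{e} Evdokimov, K. (2010) ``Identification and Estimation of a Nonparametric Panel Data Model with Unobserved Heterogeneity,'' Working Paper, Princeton University.

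\bibitem{f} Freyberger, J. (2017) ``On Completeness and Consistency in Nonparametric Instrumental Variable Models,'' \textit{Econometrica}, Vol. 85.

\bibitem{hlp} Hardy, G. H., J. E. Littlewood and G. P\'olya (1952) \textit{Inequalities}, 2nd ed., Cambridge University Press.

\bibitem{hsc} Heckman, J. J., J. Smith and N. Clements (1997) ``Making the Most out of Programme Evaluations and Social Experiments: Accounting for Heterogeneity in Programme Impacts,'' \textit{Review of Economic Studies}, Vol. 64.

\bibitem{hm} Hoderlein, S. and E. Mammen (2007) ``Identification of Marginal Effects in Nonseparable Models without Monotonicity,'' \textit{Econometrica}, Vol. 75.

\bibitem{hs} Hu, Y. and S. M. Schennach (2008) ``Instrumental Variable Treatment of Nonclassical Measurement Error Models,'' \textit{Econometrica}, Vol. 76.

\bibitem{k} Kato, T. (1949) ``On the Upper and Lower Bounds of Eigenvalues,'' \textit{Journal of the Physical Society of Japan}, Vol. 4.

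\bibitem{l} Landais, C. (2015) ``Assessing the Welfare Effects of Unemployment Benefits Using the Regression Kink Design,'' \textit{American Economic Journal: Economic Policy}, Vol. 7.

\bibitem{lord} Lord, F. M. (1965) ``A Strong True-Score Theory, with Applications,'' \textit{Psychometrika}, Vol. 30.

\bibitem{msu} Mazaheri, B., C. Squires and C. Uhler (2024) ``Synthetic Potential Outcomes and Causal Mixture Identifiability,'' arXiv:2405.19225.

\bibitem{mr} Meyer, B. D. and D. T. Rosenbaum (1996) ``Repeat Use of Unemployment Insurance,'' NBER Working Paper 5423.

\bibitem{nst} Nielsen, H. S., T. S\o rensen and C. Taber (2010) ``Estimating the Effect of Student Aid on College Enrollment: Evidence from a Government Grant Policy Reform,'' \textit{American Economic Journal: Economic Policy}, Vol. 2.

\bibitem{sw} Schindl, K. and L. Wasserman (2026) ``Distributional Discontinuity Design,'' arXiv:2602.19290.

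\bibitem{shin} Shin, M. (2026) ``Distributional Treatment Effect with Latent Rank Invariance,'' arXiv:2403.18503.

\bibitem{sm} Smolyak, S. A. (1963) ``Quadrature and Interpolation Formulas for Tensor Products of Certain Classes of Functions,'' \textit{Soviet Mathematics Doklady}, Vol. 4.

\bibitem{st} Strassen, V. (1965) ``The Existence of Probability Measures with Given Marginals,'' \textit{Annals of Mathematical Statistics}, Vol. 36.

\bibitem{t} Tsybakov, A. B. (2009) \textit{Introduction to Nonparametric Estimation}, Springer.

\bibitem{vs} Vandermeulen, R. A. and C. D. Scott (2019) ``An Operator Theoretic Approach to Nonparametric Mixture Models,'' \textit{Annals of Statistics}, Vol. 47.

\bibitem{wz} Wang, Z. and Z. Zhang (2025) ``Identification and Inference of Partial Effects in Sharp Regression Kink Designs,'' arXiv:2506.11663.

\end{thebibliography}
\end{document}
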